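# Blind Poisson Deconvolution and the Arithmetic of Mixture Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of at most $k$ point sources from binned Poisson counts when each source is blurred by its own unknown Gaussian kernel. The dimension and $k$ are fixed, the parameters lie in a compact set, and the bins are finer than a fixed constant. No separation is assumed. We determine the minimax rate for jointly estimating positions and covariances under every possible constraint on the source weights. In a Wasserstein loss the rate is $t^{-1/(4P)}$, where $t$ is the illumination time and $P$ is the largest support size of an extreme coupling between two admissible weight vectors. For $k$ known weights with least common denominator $N$, this gives $P=\min\{2k-1,N\}$. For $k\ge2$ identical sources the rate is $t^{-1/(4k)}$, and it slows to $t^{-1/(8k-8)}$ when $k$ is only an upper bound on their number. The same rates hold for i.i.d. samples from location-scale Gaussian mixtures. The lower bounds rest on an existence theorem: every weighted bicoloured tree with $E$ edges gives two distinct Gaussian mixtures that share $2E-1$ moments.

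## 1 Introduction

Fluorescence microscopy records photons from a finite collection of emitters after they have been blurred by the instrument. The brightness of the emitters is often known in advance. They may be identical, or may consist of a whole number of identical units. The blur is less well known, and it changes from one emitter to another with depth and aberration.

Hundrieser, Manole, Litskevich and Munk (2025) analyzed $k$ identical emitters under a known kernel. They obtained the minimax rate $t^{-1/(2k)}$, whereas the rate for arbitrary weights is $t^{-1/(4k-2)}$ (Heinrich and Kahn, 2018; Wu and Yang, 2020). They observed that counting parameters does not account for this gain, since it disappears for two known but unequal weights. They also posed the problems of an unknown kernel and an unknown number of emitters.

This paper treats these three questions together for emitter-specific Gaussian kernels. We find exactly what any prior knowledge of the weights is worth. The answer is a combinatorial invariant of transportation polytopes, and in this model the gain from uniform weights is an instance of Birkhoff's theorem on doubly stochastic matrices.

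### 1.1 Problem Setting

Fix $d,k\ge1$, a compact set $\Theta\subset\mathbb R^d$ with nonempty interior, and $0<\lambda_-<\lambda_+$. A source is a point $z=(\theta,\Sigma)$ of
$$\mathcal Z=\Theta\times\{\Sigma:\lambda_-I\preceq\Sigma\preceq\lambda_+I\}.$$
Write $\varphi_z$ for the $N(\theta,\Sigma)$ density and $f_\mu=\int\varphi_z\,d\mu(z)$.

Let $\mathcal W$ be any nonempty set of probability vectors with positive entries and length at most $k$. The signal belongs to
$$\mathcal P_{\mathcal W}=\Big\{\sum_i w_i\delta_{z_i}: w\in\mathcal W,\ z_i\in\mathcal Z\Big\},$$
where atoms may coincide. The bins $B_1,\dots,B_m$ partition a compact window $\Omega\subset\mathbb R^d$ with nonempty interior, and we observe independent counts
$$X_l\sim\mathrm{Poi}\Big(t\int_{B_l}f_\mu\Big),\qquad l=1,\dots,m.\tag{1}$$

Wasserstein distances $W_p$ on $\mathcal Z$ are taken with respect to
$$\varrho(z,z')=\|\theta-\theta'\|+\|\Sigma-\Sigma'\|_{\rm op}^{1/2}.$$
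This scaling of the covariances follows Hardt and Price (2015) and Manole and Ho (2020). The position and covariance marginals of $\mu$ are $\mu^{\rm pos}$ and $\mu^{\rm cov}$. Distances between them use the Euclidean and operator norms.

### 1.2 Theory: Main Results

For probability vectors $w,w'$ of lengths $l,l'$, let $N(w,w')$ be the least common denominator of all their entries, with $N=\infty$ if some entry is irrational. Define
$$P(w,w')=\min\{l+l'-1,\ N(w,w')\},\qquad P(\mathcal W)=\max_{w,w'\in\mathcal W}P(w,w').\tag{2}$$
By Lemma 4.1, $P(w,w')$ is the largest number of nonzero entries in an extreme point of the set of couplings of $w$ and $w'$.

**Theorem 1.1 (Global minimax risk).** *There is $h_0=h_0(\mathcal Z,\Omega,k)>0$ such that the following holds whenever all bins have diameter at most $h_0$. For every $\mathcal W$ and $t\ge1$, with $P=P(\mathcal W)$,*
$$\inf_{\hat\mu}\sup_{\mu\in\mathcal P_{\mathcal W}}\mathbb E\,W_1(\hat\mu,\mu)\asymp t^{-\frac1{4P}},\qquad \inf_{\hat\mu}\sup_{\mu\in\mathcal P_{\mathcal W}}\mathbb E\,W_1(\hat\mu^{\rm cov},\mu^{\rm cov})\asymp t^{-\frac1{2P}}.$$
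*The constants depend only on $\mathcal Z,\Omega,k,\mathcal W$. The same statements hold for $n$ i.i.d. observations from $f_\mu$, with $n$ in place of $t$.*

Some cases, for $k\ge2$, are as follows.

| Knowledge of the weights | $P$ | Rate |
|---|---|---|
| $k$ equal weights | $k$ | $t^{-1/(4k)}$ |
| $k$ weights in the ratio $j:1:\dots:1$, for an integer $j\le k$ | $k+j-1$ | $t^{-1/(4k+4j-4)}$ |
| at most $k$ equal weights | $2k-2$ | $t^{-1/(8k-8)}$ |
| $k$ known weights with $N\ge 2k-1$ | $2k-1$ | $t^{-1/(8k-4)}$ |
| none | $2k-1$ | $t^{-1/(8k-4)}$ |

In particular, only finitely many weight vectors of length $k$ improve the rate by being known. For identical sources, the same rates are optimal even if only the positions are wanted.

**Corollary 1.2 (Positions of identical sources).** *In the setting of Theorem 1.1, let $k\ge2$. The minimax risk for the loss $W_1(\hat\mu^{\rm pos},\mu^{\rm pos})$ is of order $t^{-1/(4k)}$ for $k$ equal weights. It is of order $t^{-1/(8k-8)}$ for an unknown number, at most $k$, of equal weights.*

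The cluster-by-cluster rates of Hundrieser et al. (2025) also have a blind counterpart. Let $\mathcal U_k(\mathcal Z)$ be the class with $k$ equal weights. Fix $\mu_0=\frac1k\sum_jr_j\delta_{z_{0j}}\in\mathcal U_k(\mathcal Z)$, where the $z_{0j}$ are distinct interior points of $\mathcal Z$. Let $V_j$ be their Voronoi cells, and let $\mu_{V_j}$ be $\mu$ conditioned on $V_j$. A cell with no mass incurs loss one.

**Theorem 1.3 (Local minimax risk).** *In the setting of Theorem 1.1, fix $\eta>0$ with $4\eta<\varrho(z_{0i},z_{0j})$ for all $i\ne j$. For each $j$,*
$$\inf_{\hat\mu}\ \sup_{\mu\in\mathcal U_k(\mathcal Z):\,W_\infty(\mu,\mu_0)\le\eta}\mathbb E\big[1\wedge W_1(\hat\mu_{V_j},\mu_{V_j})\big]\asymp t^{-\frac1{4r_j}},$$
*with constants depending also on $\mu_0$ and $\eta$. One estimator, which does not depend on $\mu_0$, attains all these rates.*

### 1.3 Connections to Gaussian Mixture Models and Further Implications

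Theorem 1.1 reflects an exact count of moments.

**Theorem 1.4 (Number of identifying moments).** *Let $w,w'$ be probability vectors with positive entries. Two Gaussian mixtures on $\mathbb R^d$ with weights $w$ and $w'$ are equal if their moments agree up to order $2P(w,w')$. There are two different such mixtures, with components allowed to coincide, whose moments agree up to order $2P(w,w')-1$.*

For equal weights on the line, this number equals the number of parameters, and more is true. Let $h_j(\theta,s)$ be the polynomial that gives the $j$-th moment of $N(\theta,s)$.

**Corollary 1.5 (Moment equations).** *For every $(m_1,\dots,m_{2k})\in\mathbb R^{2k}$, the system*
$$\frac1k\sum_{i=1}^kh_j(\theta_i,s_i)=m_j,\qquad j=1,\dots,2k,$$
*has exactly one real solution up to relabeling, if the $s_i$ may have either sign. The solution depends continuously on the right-hand side.*

This is a Gaussian analogue of the correspondence between $k$ complex numbers and their first $k$ power sums, on which the moment estimator of Hundrieser et al. is built. For comparison, Lindberg, Améndola and Rodriguez (2021) bound the generic number of complex solutions by $(2k-1)!!\,k!$.

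For unconstrained weights, $4k-2$ moments suffice by the heat-flow argument of Kalai, Moitra and Valiant (2010), and scale mixtures show that this many are needed (Wu and Yang, 2020, Section 7). Hardt and Price (2015) obtained the rate $n^{-1/12}$ for two components. Two recent preprints, arXiv:2612.49006 and arXiv:2612.46005, study minimax rates with component-specific covariances. We claim no priority for the last row of the table.

The closest work on constrained weights is Manole and Ho (2020). For two univariate components they obtained, up to logarithms, the rate $n^{-1/8}$ for equal weights and $n^{-1/12}$ for a list of unequal weights checked by computer algebra. These are the cases $P=2$ and $P=3$ of (2).

Formula (2) has a classical relative. Zannier (1995) found the least degree of the difference of two complex polynomials with prescribed root multiplicities, and Pakovich and Zvonkin (2014) described the extremal pairs by weighted trees. We borrow their combinatorics in Lemma 4.1. Their existence proofs use Riemann's existence theorem, which is not available for the heat equation. Theorem 4.2 takes its place.

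### 1.4 Outline

Section 2 gives the moment inequalities, Section 3 the estimator, and Section 4 the lower bounds. Section 5 lists open questions. The proofs are in the appendices.

### 1.5 Notation

In one dimension we write $z=(\theta,s)$ and allow any $s\in\mathbb R$. We have
$$\sum_{j\ge0}h_j(\theta,s)\frac{\lambda^j}{j!}=e^{\lambda\theta+\lambda^2s/2},$$
and $\mathrm{He}_j=h_j(\cdot,-1)$ is the Hermite polynomial. For a finitely supported signed measure $\sigma$ on $\mathbb R^2$, put
$$m_j(\sigma)=\int h_j\,d\sigma,\qquad\Delta_n(\sigma)=\max_{0\le j\le n}|m_j(\sigma)|.$$
Translations of $\mathbb R^2$ act on $(m_0,\dots,m_n)$ by triangular matrices with unit diagonal. The dilation $D_\varepsilon(\theta,s)=(\varepsilon\theta,\varepsilon^2s)$ multiplies $m_j$ by $\varepsilon^j$ and $\varrho$ by $\varepsilon$. If $\sigma$ is supported in $\{s>0\}$, then $m_j(\sigma)=\int x^jf_\sigma(x)\,dx$, and we set $F_\sigma(x)=\int_{-\infty}^xf_\sigma$.

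The number of sign changes of a function or signed measure $g$ on $\mathbb R$ is $S(g)$. The Hilbert space $\mathcal H$ has norm
$$\|g\|_{\mathcal H}^2=\sum_{|\alpha|\le d+1}\int|\partial^\alpha g|^2e^{\|x\|}dx.$$
This norm dominates each moment of $g$, its supremum, and its Lipschitz constant.

## 2 Moments of Mixtures with Prescribed Weights

### 2.1 Identifiability from Moments

The two terms in (2) correspond to two classes of signed measures on $\mathbb R^2$:
$$\mathcal A_E=\{\sigma\text{ with at most }E+1\text{ atoms}\},\qquad\mathcal B_E=\Big\{\sum_{i=1}^E(\delta_{z_i}-\delta_{z_i'})\Big\}.$$
If $\mu,\nu$ have weights $w,w'$ and $E=P(w,w')$, then
$$\mu-\nu\in\mathcal A_E\quad\text{or}\quad E(\mu-\nu)\in\mathcal B_E.\tag{3}$$

**Lemma 2.1 (Sign changes).** *Let $\sigma\ne0$ be supported in $\{s>0\}$.*

1. *If $\sigma\in\mathcal A_E$, then $f_\sigma$ has at most $2E$ real zeros, counted with multiplicity.*
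2. *If $\sigma\in\mathcal B_E$, then $S(F_\sigma)\le2E-1$.*

The first part is essentially due to Kalai, Moitra and Valiant (2010), whose argument allows two sign changes per atom. For the second we follow the distribution function modulo one, where each atom costs a single crossing.

### 2.2 Moment Comparison Inequalities

**Lemma 2.2 (Norm comparisons).** *The following bounds hold uniformly over signed measures $\sigma$ with a bounded number of atoms, supported in a fixed compact set of pairs $(\theta,\Sigma)$ with $\Sigma\succ0$.*

1. *$\|f_\sigma\|_{\mathcal H}\lesssim\|f_\sigma\|_{L^2(\Omega)}$.*
2. *If $\sigma=\sum_C\sigma_C$, with the supports of the $\sigma_C$ separated by a fixed positive distance, then $\max_C\|f_{\sigma_C}\|_{\mathcal H}\lesssim\|f_\sigma\|_{\mathcal H}$.*
3. *If $d=1$ and $\sigma\in\mathcal A_E\cup\mathcal B_E$, then $\|f_\sigma\|_{\mathcal H}\lesssim\Delta_{2E}(\sigma)$.*

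For $\sigma$ of total mass zero, let $T_q(\sigma)$ be the optimal cost of transporting $\sigma^+$ to $\sigma^-$ with cost $\varrho^q$.

**Proposition 2.3.** *Uniformly over $\sigma\in\mathcal A_E\cup\mathcal B_E$ of mass zero, supported in a fixed bounded subset of $\mathbb R^2$, we have $T_{2E}(\sigma)\lesssim\Delta_{2E}(\sigma)$.*

Projections extend this to any dimension, as in Doss, Wu, Yang and Zhou (2023).

**Theorem 2.4 (Stability).** *With $P=P(\mathcal W)$, all $\mu,\nu\in\mathcal P_{\mathcal W}$ satisfy*
$$W_{2P}^{2P}(\mu,\nu)\le C(\mathcal Z,k)\,\|f_\mu-f_\nu\|_{\mathcal H}.$$

## 3 Minimum Distance Estimation

Partition $\Omega$ into $L$ pieces of diameter at most $h_0$, and assign each bin to one piece that it meets. This merges the bins into cells $A_1,\dots,A_L$ of diameter at most $3h_0$. Let $X(A_i)$ be the total count in $A_i$. Choose $\hat\mu$ measurably, from a countable dense subset of $\mathcal P_{\mathcal W}$, to minimize
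$$\nu\mapsto\sum_{i=1}^L\Big|\frac{X(A_i)}t-\int_{A_i}f_\nu\Big|$$
to within $t^{-1/2}$. For i.i.d. data, use the cell counts and put $t=n$.

**Proposition 3.1.** *If $h_0$ is small enough, then $\sup_{\mu\in\mathcal P_{\mathcal W}}\mathbb E\|f_{\hat\mu}-f_\mu\|_{\mathcal H}\lesssim t^{-1/2}$.*

## 4 Minimax Lower Bounds

The support of a coupling of $w$ and $w'$ is a bipartite graph. It is standard that the coupling is extreme exactly when this graph is a forest.

**Lemma 4.1.** *The largest number of edges in such a forest is $P(w,w')$.*

Let $T$ be a tree with $E$ edges whose vertices carry signs, with adjacent vertices having opposite signs. Give each edge a *flow* $\pi_e>0$, and put
$$a_v=\operatorname{sign}(v)\sum_{e\ni v}\pi_e.\tag{4}$$
Then $\sum_va_v=0$. The next theorem is the main step of the paper.

**Theorem 4.2 (Realization of weighted trees).** *For every such tree with $E\ge1$, all positive flows, and every vertex $r$, there are distinct points $z_v=(\theta_v,s_v)\in\mathbb R^2$ such that $\sigma=\sum_va_v\delta_{z_v}$ satisfies*
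$$m_0(\sigma)=\dots=m_{2E-1}(\sigma)=0\ne m_{2E}(\sigma).\tag{5}$$
*They can be chosen with $s_r>s_v$ for all $v\ne r$ and, if $r$ has degree at least two, with the $\theta_v$ not all equal.*

The proof reads a tree from any solution of (5). Run the heat equation, inserting the atoms as point sources in order of decreasing variance. Each new source appears inside the nodal domain of an earlier one, which becomes its parent. A leaf with small flow can be attached to any vertex by placing it near a suitable zero of a Hermite polynomial. We then deform the flows to their prescribed values, and show that the solution cannot degenerate while all flows stay positive.

**Lemma 4.3 (Two-point hypotheses).** *Let $\sigma$ satisfy (5), with $\sigma^\pm$ probability measures. Fix an interior point $(\theta_0,\Sigma_0)$ of $\mathcal Z$ and a unit vector $e$. Let $\mu_\varepsilon^\pm$ be the images of $\sigma^\pm$ under*
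$$(\theta,s)\mapsto(\theta_0+\varepsilon\theta e,\ \Sigma_0+\varepsilon^2s\,ee^\top).$$
*For small $\varepsilon$, we have $W_1(\mu_\varepsilon^+,\mu_\varepsilon^-)=\varepsilon W_1(\sigma^+,\sigma^-)$ and $\chi^2(f_{\mu_\varepsilon^+},f_{\mu_\varepsilon^-})\lesssim\varepsilon^{4E}$.*

## 5 Outlook and Discussion

**Positions under general weights.** Theorem 1.1 bounds the risk for positions alone by $t^{-1/(4P)}$. We have proved the matching lower bound only in the two cases of Corollary 1.2. We do not know whether it holds for every $\mathcal W$ with $P\ge2$.

**Constants and computation.** Our constants come from compactness and are not explicit in $k$ or $d$. We make no claim about the cost of computing the estimator. Corollary 1.5 suggests an algorithm for equal weights that follows a single real solution path.

## A Proofs for Section 1

**Proof of Theorem 1.1.** Theorem 2.4 and Proposition 3.1 give $\mathbb EW_{2P}^{2P}(\hat\mu,\mu)\lesssim t^{-1/2}$. Since $W_1\le W_{2P}$ and $W_1(\hat\mu^{\rm cov},\mu^{\rm cov})\le W_{2P}^2(\hat\mu,\mu)$, Jensen's inequality gives both upper bounds.

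For the lower bounds, take $w,w'\in\mathcal W$ attaining $P$, and a forest coupling with $P$ edges. Pick one $w$-vertex in each component and identify these vertices. The result is a tree with $P$ edges, whose vertex weights are a coarsening of $w$ on one side and $w'$ on the other. Apply Theorem 4.2 and Lemma 4.3. Since atoms may coincide, $\mu_\varepsilon^\pm\in\mathcal P_{\mathcal W}$.

In either sampling model, the Kullback–Leibler divergence between the two laws of the data is at most $t\chi^2\lesssim t\varepsilon^{4P}$. The two signals are at distance of order $\varepsilon$. Their covariance marginals are at distance of order $\varepsilon^2$, because $r$ alone has the largest variance. Le Cam's two-point method, with $\varepsilon=ct^{-1/(4P)}$ for small $c$, completes the proof. ∎

**Proof of Corollary 1.2.** The values of $P$ are $k$ and $2k-2$, the latter attained by $k$ and $k-1$ equal weights. The upper bounds follow from Theorem 1.1. For the lower bounds it suffices to make the position marginals of $\sigma^+$ and $\sigma^-$ differ.

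For known $k$, use the star with $k$ flows equal to $1/k$, rooted at its centre. For unknown $k$, use the spanning tree from Lemma 4.1 for $k$ and $k-1$ equal weights, rooted at a vertex of degree at least two. In both cases the position marginals can agree only if they are the same point mass. In the second case this is because $k$ and $k-1$ are coprime. Theorem 4.2 excludes this. ∎

**Proof of Theorem 1.3.** Let $g=\|f_{\hat\mu}-f_\mu\|_{\mathcal H}$. On $\mathcal U_k(\mathcal Z)$ we have $W_\infty\le kW_1$. By Theorem 2.4 there is thus $c>0$ such that $g\le c$ implies $W_\infty(\hat\mu,\mu)\le\eta/2$. In that case both measures have $r_j$ atoms within distance $3\eta/2$ of $z_{0j}$. Lemma 2.2(2), followed by Theorem 2.4 for $r_j$ equal weights, gives
$$1\wedge W_1^{2r_j}(\hat\mu_{V_j},\mu_{V_j})\lesssim g.$$
This is trivial when $g>c$. Proposition 3.1 and Jensen's inequality give the upper bound.

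For the lower bound, replace the $j$-th cluster of $\mu_0$ by the two measures of Lemma 4.3 built from the star with $r_j$ equal flows. Keeping the other clusters fixed can only decrease the $\chi^2$-divergence. ∎

**Proof of Theorem 1.4.** If the moments agree up to order $2P(w,w')$, then all one-dimensional projections of the two mixtures agree, by (3) and Lemma 2.2(3). Hence the mixtures agree. The measures $\mu_\varepsilon^\pm$ in the proof of Theorem 1.1 give the second assertion, by (10) below. ∎

**Proof of Corollary 1.5.** The coefficients of $\prod_j(\zeta-\theta_j-\mathrm is_j)$ identify $\mathcal U_k(\mathbb R^2)$ homeomorphically with $\mathbb R^{2k}$. The map $\mu\mapsto(m_1(\mu),\dots,m_{2k}(\mu))$ is continuous. It is injective by Lemma 2.2(3), applied after a translation into $\{s>0\}$. By invariance of domain it is open. Its image therefore contains a neighbourhood of the origin. The image is also invariant under $m_j\mapsto\varepsilon^jm_j$ for every $\varepsilon>0$, so it is all of $\mathbb R^{2k}$. ∎

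## B Proofs for Section 2

We use two standard facts.

**Variation diminishing** (Karlin, 1968). Let $g\ne0$ be a bounded function or a finite signed measure on $\mathbb R$. Its convolution with a Gaussian has at most $S(g)$ real zeros, counted with multiplicity.

**Curve selection** (Łojasiewicz, 1965). If $p_0$ lies in the closure of a semianalytic set $Q$, there is an arc $p(\tau)$, analytic at $\tau=0$, with $p(0)=p_0$ and $p(\tau)\in Q$ for small $\tau>0$.

We also use that a sum of nonzero polynomial multiples of distinct Gaussian densities is nonzero. To see this, restrict to a generic line and compare rates of decay.

### B.1 Proof of Lemma 2.1

Order the atoms by decreasing variance. Starting from zero, $f_\sigma$ is built by alternately adding a point mass and convolving with a possibly degenerate Gaussian. The last convolution is nondegenerate. The first mass creates no sign change, and each later mass creates at most two. Variation diminishing proves part 1.

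For part 2, build $F_\sigma$ in the same way, adding $2E$ steps $\pm\mathbf 1_{[\theta,\infty)}$. Fix $c\notin\mathbb Z$ and define
$$V(g)=\sum_{n\in\mathbb Z}S(g-c-n).$$
Modulo integers, each intermediate function $g$ equals a bounded analytic function that tends to zero at $-\infty$. So $g\notin c+\mathbb Z$ almost everywhere, and $V(g)$ is the essential total variation of $\lfloor g-c\rfloor$.

Adding a unit step to $g$ adds the same step to $\lfloor g-c\rfloor$, so it increases $V$ by at most one. Convolution does not increase any term of $V$. Hence
$$S(F_\sigma-c)\le2E\qquad\text{for all }c\notin\mathbb Z.$$
Suppose that $F_\sigma$ alternates in sign at $2E+1$ points, starting without loss of generality with a positive value. Since $F_\sigma(\pm\infty)=0$, we get $S(F_\sigma-c)\ge2E+2$ for small $c>0$. This is a contradiction. ∎

### B.2 Proof of Lemma 2.2

By homogeneity we may take the weights bounded. After squaring, each assertion is equivalent to one of the form $A\le CB$ on a compact semialgebraic set $Q$ of weights and atoms. Here $A,B\ge0$ are real analytic, because $z\mapsto\varphi_z\in\mathcal H$ is real analytic.

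If the inequality fails for every $C$, apply curve selection to
$$\{(p,y)\in Q\times\mathbb R:B(p)<yA(p)\}$$
at a limit point with $y=0$. This gives an analytic arc in $Q$ along which $A>0$ and $B/A\to0$. It therefore suffices to show $A=O(B)$ along every analytic arc.

Along such an arc, either $f_\sigma$ vanishes identically or
$$f_{\sigma(\tau)}=\tau^qG+O(\tau^{q+1})\quad\text{in }\mathcal H,$$
where $G\ne0$ is a sum of polynomial multiples of the Gaussians at the limiting atoms.

1. The function $G$ is analytic, so $\|G\|_{L^2(\Omega)}>0$.
2. Expand each $f_{\sigma_C}$ in the same way. Different clusters involve different Gaussians, so their terms of lowest order cannot cancel.
3. Upper bounds on sign changes pass to pointwise limits. For $\mathcal A_E$ we get $S(G)\le2E$. So some nonzero polynomial $p$ of degree at most $2E$ has $pG\ge0$, and $\int pG>0$. For $\mathcal B_E$, the primitive of $G$ vanishes at $\pm\infty$ and has at most $2E-1$ sign changes. Argue in the same way and integrate by parts. In both cases $G$ has a nonzero moment of order at most $2E$, so $\Delta_{2E}(\sigma(\tau))\asymp\tau^q$. ∎

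### B.3 Proof of Proposition 2.3

We use induction on $E$ within each class. For $E=0$ we have $\sigma=0$.

Translate one atom to the origin, and dilate so that the list of atoms has $\varrho$-diameter one. If the original diameter was $R$, this multiplies $T_{2E}$ by $R^{-2E}$ and $\Delta_{2E}$ by at most $CR^{-2E}$, since $R$ is bounded. So it suffices to treat diameter one. After another translation, the atoms lie in a fixed compact subset of $\{s>0\}$. In the class $\mathcal A_E$ we also normalize the total variation to one.

Suppose that $\Delta_{2E}(\sigma_n)/T_{2E}(\sigma_n)\to0$. Pass to a subsequence along which the weights and atoms converge. Then $\Delta_{2E}(\sigma_n)\to0$. Group the atoms by their limits. There are at least two clusters, and Lemma 2.2 gives, for each of them,
$$\Delta_{2E}(\sigma_{n,C})\lesssim\|f_{\sigma_{n,C}}\|_{\mathcal H}\lesssim\|f_{\sigma_n}\|_{\mathcal H}\lesssim\Delta_{2E}(\sigma_n).\tag{6}$$
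In particular, each cluster has total mass $O(\Delta_{2E}(\sigma_n))$.

In the class $\mathcal B_E$ this mass is an integer, so it is eventually zero, and $\sigma_{n,C}\in\mathcal B_{E-1}$.

In the class $\mathcal A_E$ we have $\sigma_{n,C}\in\mathcal A_{E-1}$. Scale down the heavier of its positive and negative parts so that its mass becomes zero. This preserves the bound $\Delta_{2E}(\sigma_{n,C})\lesssim\Delta_{2E}(\sigma_n)$. The mass removed from all clusters is balanced and can be transported at cost $O(\Delta_{2E}(\sigma_n))$.

On bounded sets $T_{2E}\lesssim T_{2E-2}$. The induction hypothesis, applied to each cluster, now gives $T_{2E}(\sigma_n)\lesssim\Delta_{2E}(\sigma_n)$. This is a contradiction. ∎

### B.4 Proof of Theorem 2.4

For a unit vector $e$, write $z^e=(e^\top\theta,e^\top\Sigma e)$. Given $k^2$ unit vectors $v_i$ and $k^2$ symmetric matrices $M_i$ of norm one, the quantity
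$$\max_{\|e\|=1}\min_i\big(|e^\top v_i|\wedge|e^\top M_ie|\big)$$
is positive and depends continuously on them. By compactness it has a positive lower bound. Hence for any $\mu,\nu$ there is $e$ such that
$$\varrho(z^e,z'^e)\ge c(d,k)\,\varrho(z,z')\qquad\text{for all }z\in\operatorname{supp}\mu,\ z'\in\operatorname{supp}\nu.$$

Let $E=P(w,w')\le P$, where $w,w'$ are the weights of $\mu,\nu$. Every coupling of the projections $\mu^e,\nu^e$ lifts to a coupling of $\mu,\nu$. By (3) and Proposition 2.3,
$$W_{2P}^{2P}(\mu,\nu)\lesssim W_{2E}^{2E}(\mu^e,\nu^e)\le T_{2E}(\mu^e-\nu^e)\lesssim\Delta_{2E}(\mu^e-\nu^e)\lesssim\|f_\mu-f_\nu\|_{\mathcal H}.\qquad∎$$

## C Proofs for Section 3

**Proof of Proposition 3.1.** Let $g=f_{\hat\mu}-f_\mu$. Lemma 2.2(1) gives $\|g\|_{\mathcal H}^2\lesssim\|g\|_\infty\|g\|_{L^1(\Omega)}$. Therefore
$$\|g\|_{\mathcal H}\lesssim\|g\|_{L^1(\Omega)}\le\sum_i\Big|\int_{A_i}g\Big|+3h_0|\Omega|\operatorname{Lip}(g).$$
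For small $h_0$ the last term is absorbed on the left. By the definition of $\hat\mu$,
$$\sum_i\Big|\int_{A_i}g\Big|\le t^{-1/2}+2\sum_i\Big|\frac{X(A_i)}t-\int_{A_i}f_\mu\Big|.$$
The variances of the $X(A_i)$ sum to at most $t$, so the last sum has expectation at most $\sqrt{L/t}$. ∎

## D Proofs for Section 4

### D.1 Proof of Lemma 4.1

The argument follows Pakovich and Zvonkin (2014). Take a forest coupling with the largest number $E$ of edges. Clearly $E\le l+l'-1$. If $N<\infty$, removing leaves one at a time shows that every flow is a multiple of $1/N$, so $E\le N$. If the forest is connected, then $E=l+l'-1$ and we are done.

Otherwise, suppose that edges $(i,j)$ and $(i',j')$ in different components have flows $\pi>\pi'$. Delete $(i',j')$, reduce the flow on $(i,j)$ to $\pi-\pi'$, and add the edges $(i,j')$ and $(i',j)$ with flow $\pi'$. This gives a forest coupling with $E+1$ edges, which is impossible. So all flows are equal to $1/E$, and $N\le E$. ∎

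### D.2 The Tree of a Signed Mixture

Let $\Gamma(x,s)$ be the $N(0,s)$ density for $s>0$, and zero for $s\le0$. It is smooth away from $(0,0)$, where it satisfies $\partial_s\Gamma=\frac12\partial_x^2\Gamma$. For $\sigma=\sum_va_v\delta_{(\theta_v,s_v)}$ with $E+1$ terms, put
$$u(x,y)=\sum_va_v\Gamma(x-\theta_v,\,y+s_v).$$
We regard $y$ as time. The vertex $v$ is *born* at time $y_v=-s_v$, at the *source* $(\theta_v,y_v)$.

Call $\sigma$ *saturated at time* $Y>\max_vy_v$ if $S(u(\cdot,Y))\ge2E$. By Lemma 2.1(1), its atoms are then distinct and its weights are nonzero. If $\sigma$ satisfies (5), then $u(\cdot,Y)$ is nonzero and orthogonal to all polynomials of degree less than $2E$. So $\sigma$ is saturated at every time $Y>\max_vy_v$.

Let $\sigma$ be saturated at $Y$, and let $n(y)=\#\{v:y_v<y\}$. Each birth creates at most two sign changes, so
$$2E\le S(u(\cdot,y))+2(E+1-n(y))\qquad\text{for }y\le Y.$$
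Together with Lemma 2.1(1), this has three consequences.

- Whenever $n(y)\ge1$, the function $u(\cdot,y)$ has exactly $2n(y)-2$ zeros, all simple.
- A single vertex, the *root*, is born first. Indeed, $j$ simultaneous first births would create at most $j-1$ sign changes, whereas $2j-2$ are needed.
- Every other vertex satisfies $a_vu(\theta_v,y_v)<0$. Otherwise its point mass would create no sign change.

Thus the nodal intervals of $u(\cdot,y)$ move continuously between births. Just after $y_v$, two new zeros emerge from $\theta_v$, and by the count no others appear.

We label the nodal intervals as follows. Initially the whole line carries the label of the root. When $v$ is born in an interval labelled $p$, that interval splits into three, labelled $p,v,p$, and we call $p$ the *parent* of $v$. This defines the *rooted tree of $\sigma$*.

Let $U_v$ be the set of points $(x,y)$ with label $v$ and $y<Y$, the sources being excluded. The label is locally constant, and following intervals backwards in time shows that $U_v$ is connected. So the $U_v$ are the connected components of $\{u\ne0,\ y<Y\}$ with the sources removed, and $u$ has the sign of $a_v$ on $U_v$. Points just above the source of $v$ lie in $U_v$. Points just below it lie in $U_p$, where $p$ is the parent of $v$.

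**Lemma D.1.** *Under small changes of the weights and atoms, $\sigma$ remains saturated at $Y$. Its rooted tree, and the left-to-right sequence of labels at time $Y$, do not change.*

*Proof.* Strict alternation in sign persists, so saturation does. Near the source of $v$, the sum of the other terms of $u$ is continuous, and it has the sign of $-a_v$ unless $v$ is the root. Hence there is $\eta>0$, valid for all nearby measures, with two properties. The vertical segment of length $\eta$ above each source contains no zero, because the term of that source dominates. The segment of length $\eta$ below each source other than the root also contains no zero.

Join the end of the segment below $v$ to the end of the segment above its parent $p$ by a compact path in $U_p$. At a time after all births, also join one point of each nodal interval to the segment above the source of its label. The function $u$ depends continuously on the parameters, uniformly near these paths. So the paths remain free of zeros and determine the same labels. ∎

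**Lemma D.2.** *For distinct $z_1,\dots,z_E$ and nonzero $a_i$, the map*
$$(z_i)_{i\le E}\mapsto\Big(\sum_ia_ih_j(z_i)\Big)_{1\le j\le2E}$$
*has an invertible Jacobian.*

*Proof.* Translate into $\{s>0\}$. If $(\dot z_i)\ne0$ lies in the kernel, put
$$\sigma_\tau=\sum_i(\delta_{z_i+\tau a_i\dot z_i}-\delta_{z_i})\in\mathcal B_E.$$
Then $\Delta_{2E}(\sigma_\tau)=O(\tau^2)$, while $f_{\sigma_\tau}/\tau$ has a nonzero limit. This contradicts Lemma 2.2(3). ∎

### D.3 Proof of Theorem 4.2

Say that $\sigma$ *realizes* $(T,r,\pi)$ if it has the weights (4), satisfies (5), and has rooted tree $(T,r)$.

It suffices to prove that a realization exists. The root is born first, so $s_r>s_v$ for $v\ne r$. If all $\theta_v$ are equal, then $u$ is symmetric about their common value. Each vertex is then born in the central interval, which carries the label of the preceding vertex, so the root has degree one.

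**Step 1. If $(T,r)$ is realized for one choice of positive flows, it is realized for all.**

Join two choices of flows by a segment. Normalize realizations by $z_r=0$ and $|m_{2E}|=1$. By Lemma D.2, the implicit function theorem and Lemma D.1, the realizable flows form an open subset of the segment.

To prove that this subset is closed, take realizations with convergent flows. If their atoms stay bounded along a subsequence, a limit satisfies (5), and it has the same rooted tree by Lemma D.1. We show that the atoms cannot be unbounded.

*(a) Passing to an arc.* If the atoms are unbounded, dilate the realizations to diameter one, so that $m_{2E}\to0$ along a subsequence. Consider the solutions of (5) with $z_r=0$, diameter one, and flows on the segment. They form a semialgebraic set. By Lemma D.1, those with tree $(T,r)$ form a union of connected components, which is again semialgebraic.

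Curve selection gives an analytic arc $\sigma(\tau)$ that realizes $(T,r)$ for $\tau>0$ and has $\Delta_{2E}(\sigma(0))=0$. By Lemma 2.2(3), $\sigma(0)=0$ as a measure. Group the vertices into clusters $C$ according to their limits $z_C=(\theta_C,-y_C)$. There are at least two clusters, and
$$\sum_{v\in C}a_v(\tau)\to0\qquad\text{for each }C.\tag{7}$$

*(b) The leading term.* Let $m_{C,j}=\sum_{v\in C}a_vh_j(z_v-z_C)$, and let $R\to0$ be the $\varrho$-radius of the cluster about $z_C$. Dilate the cluster by $1/R$, translate it into $\{s>0\}$, and apply Lemma 2.2(3) for $\mathcal A_{|C|-1}$. This gives
$$|m_{C,j}|\lesssim R\max_{i\le2|C|-2}|m_{C,i}|\qquad\text{for each fixed }j>2|C|-2.$$
The bound is trivial if $R=0$.

Let $q$ be the least order of vanishing in $\tau$ among all $m_{C,i}$ with $i\le2|C|-2$. It is finite, since $\sigma(\tau)\ne0$ for $\tau>0$. Put $c_{C,i}=\lim\tau^{-q}m_{C,i}$.

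By the heat equation, the Taylor series of $\Gamma(x-\theta,y+s)$ about $z_C$ is
$$\sum_j\frac{h_j(z-z_C)}{j!}(-\partial_x)^j\Gamma(x-\theta_C,y-y_C).$$
Since $z_v-z_C=O(\tau)$, a sufficiently long finite expansion has remainder $O(\tau^{q+1})$. Hence, locally uniformly away from the points $(\theta_C,y_C)$,
$$\tau^{-q}u\to G:=\sum_C\sum_{i\le2|C|-2}\frac{c_{C,i}}{i!}(-\partial_x)^i\Gamma(x-\theta_C,y-y_C).\tag{8}$$
Let $y_*=\max_Cy_C$. For $y>y_*$ the convergence also holds in $\mathcal H$. So $G(\cdot,y)$ is nonzero and orthogonal to polynomials of degree less than $2E$, and $S(G(\cdot,y))\ge2E$.

*(c) A last cluster is born where the earlier terms do not vanish.* Call a cluster *late* if $y_C=y_*$, and fix a late cluster $C_*$. Let $B$ be the contribution of the clusters that are not late to $G(\cdot,y_*)$, and let $M$ be their total number of vertices. We claim that $B(\theta_{C_*})\ne0$.

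At a time slightly before $y_*$, this contribution is a limit of sums of $M$ Gaussians. By Lemma 2.1(1) and variation diminishing, either $B\equiv0$ or $B$ has at most $2M-2$ zeros.

For $y>y_*$, the function $G(\cdot,y)$ is a Gaussian convolution of $B$ plus one distribution for each late cluster $C$. This distribution is supported at $\theta_C$ and has order at most $2|C|-2$. Approximate it by finite differences on $2|C|-1$ points in a short interval about $\theta_C$, and replace $B$ by zero on that interval. As the intervals shrink, the convolutions of the resulting signed measures converge pointwise to $G(\cdot,y)$.

If $B\not\equiv0$ and $B(\theta_{C_*})=0$, these measures have at most
$$(2M-3)+\sum_{C\text{ late}}2|C|=2E-1$$
sign changes. If $B\equiv0$, they consist of at most $\sum_{C\text{ late}}(2|C|-1)$ point masses. This number is at most $2E$, since there are at least two clusters. In both cases $S(G(\cdot,y))\le2E-1$, contrary to (b). This proves the claim.

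*(d) That cluster has nonzero weight.* Consider the rectangle
$$Q=[\theta_{C_*}-\eta,\theta_{C_*}+\eta]\times[y_*-\eta',y_*+\eta'].$$
Choose $\eta$ small, and then $\eta'$ small. Then $Q$ contains no other limiting source. By (c), $G\ne0$ on the bottom and the two vertical sides of $Q$, because the late terms in (8) tend to zero on those sides as $\eta'\to0$. By (8), the same is true of $u$ for small $\tau$.

Take $Y=y_*+\eta'$, which is later than all births. The bottom and the two sides form a connected set, so they carry a single label $p$. The vertex $p$ is born before time $y_*-\eta'$, so $p\notin C_*$. Each $U_v$ is connected. Therefore $U_v\subset Q$ for $v\in C_*$, while $U_v\cap Q=\emptyset$ for $v\notin C_*\cup\{p\}$.

It follows that no vertex outside $C_*$ has its parent in $C_*$, and that every vertex of $C_*$ has its parent in $C_*\cup\{p\}$. So every edge of $T$ leaving $C_*$ ends at $p$. There is at least one such edge, since $T$ is connected. The flows inside $C_*$ cancel in (4), so
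$$\Big|\sum_{v\in C_*}a_v\Big|=\sum_{e\text{ joining }C_*\text{ to }p}\pi_e\ge\min_e\pi_e.$$
The right side is bounded away from zero on the segment. This contradicts (7) and completes Step 1.

**Step 2. Each $(T,r)$ is realized for some positive flows.**

We use induction on $E$. For $E=1$, put the root at $(0,0)$ and the other vertex at $(0,-1)$.

Let $E\ge2$ and $n=2E-2$. Remove a leaf $\ell\ne r$, and call its neighbour $p$. Let $\sigma'=\sum_va_v'\delta_{z_v'}$ realize the smaller tree, with $z_r'=0$, and let $\kappa=m_n(\sigma')\ne0$.

After all births, $\sigma'$ has $n+1$ nodal intervals. The rightmost has the sign of $\kappa$, as one sees by integrating $u$ against the monic polynomial with the same zeros. Choose an interval labelled $p$, say the $i$-th from the left, and let $\xi$ be the $i$-th zero of $\mathrm{He}_{n+1}$. By interlacing of Hermite zeros, $\kappa\,\mathrm{He}_n(\xi)$ has the sign of $a_p'$. So
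$$b=-\kappa/\mathrm{He}_n(\xi)$$
has the sign required for $\ell$.

Let $a_p(\varepsilon)=a_p'-b\varepsilon^n$, and leave the other weights unchanged. We look for a solution of the form
$$\sigma_\varepsilon=\sum_{v\ne\ell}a_v(\varepsilon)\,\delta_{D_\varepsilon\zeta_v}+b\varepsilon^n\delta_{(x,-1)},\qquad\zeta_r=0.$$
Its weights are those of $T$ with flow $|b|\varepsilon^n$ on the new edge. Write $M_j=\sum_{v\ne\ell}a_v(\varepsilon)h_j(\zeta_v)$. For $\varepsilon>0$, the equations $m_j(\sigma_\varepsilon)=0$, $1\le j\le n+1$, read
$$M_j+b\varepsilon^{n-j}\mathrm{He}_j(x)=0\quad(1\le j\le n),\qquad\varepsilon M_{n+1}+b\,\mathrm{He}_{n+1}(x)=0.\tag{9}$$
At $\varepsilon=0$, system (9) is solved by $\zeta=z'$ and $x=\xi$. Its Jacobian there is block triangular. It is invertible by Lemma D.2 and because $\xi$ is a simple zero. The implicit function theorem gives a solution $(\zeta_\varepsilon,x_\varepsilon)$ for small $\varepsilon>0$. Since $\sigma_\varepsilon\ne0$, Lemma 2.2(3) gives $m_{2E}(\sigma_\varepsilon)\ne0$. So (5) holds.

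It remains to identify the tree of $\sigma_\varepsilon$. The vertex $\ell$ is born last, at time one. Apply Lemma D.1 before dilating. It shows that the other vertices have the same parents as in $\sigma'$, and that the sequence of labels at time one is the same as for $\sigma'$.

By (9) and the vanishing of the total mass, the vertices other than $\ell$ have joint $j$-th moment $-b\varepsilon^n\mathrm{He}_j(x_\varepsilon)$ for $0\le j\le n$. Taylor expansion gives
$$\varepsilon^{-n}u(x,1)\to-b\,\Gamma(x,1)\sum_{j=0}^n\frac{\mathrm{He}_j(\xi)\,\mathrm{He}_j(x)}{j!}.$$
By the Christoffel–Darboux formula, the sum is a nonzero multiple of $\mathrm{He}_{n+1}(x)/(x-\xi)$. So the $n$ zeros of $u(\cdot,1)$ converge to the zeros of $\mathrm{He}_{n+1}$ other than $\xi$. Since $x_\varepsilon\to\xi$, the vertex $\ell$ is born in the $i$-th nodal interval, and its parent is $p$.

Steps 1 and 2 together prove the theorem. ∎

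### D.4 Proof of Lemma 4.3

The embedding multiplies $\varrho$ by $\varepsilon$, which gives the first claim. The function $g_\varepsilon=f_{\mu_\varepsilon^+}-f_{\mu_\varepsilon^-}$ has Fourier transform
$$\hat g_\varepsilon(\omega)=\hat\varphi_{(\theta_0,\Sigma_0)}(\omega)\sum_{j\ge2E}\frac{m_j(\sigma)}{j!}(\mathrm i\varepsilon\,e^\top\omega)^j.\tag{10}$$
So its derivatives in $\varepsilon$ of order less than $2E$ vanish at $\varepsilon=0$.

Let $J(x)=(x-\theta_0)^\top\Sigma_0^{-1}(x-\theta_0)$. For small $\varepsilon$,
$$|\partial_\varepsilon^{2E}g_\varepsilon|\lesssim e^{-0.45J},\qquad f_{\mu_\varepsilon^-}\gtrsim e^{-0.55J}.$$
Taylor's theorem gives $\int g_\varepsilon^2/f_{\mu_\varepsilon^-}\lesssim\varepsilon^{4E}\int e^{-0.35J}\lesssim\varepsilon^{4E}$. ∎
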